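\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bi}{\boldsymbol{i}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\Sig}{\varSigma_{\bK}^+}
\newcommand{\co}{\mathrm{co}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Generic Chaos for Discrete-time Linear Inclusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S_1,\dotsc,S_K$ be nonsingular real $d\times d$ matrices, one of whose products contracts every nonzero vector while another expands every nonzero vector. Dai, Huang, Huang and Xiao proved that, for a residual set of switching laws $\sigma\colon\mathbb{N}\to\{1,\dotsc,K\}$, the orbits $x_n=S_{\sigma(n)}x_{n-1}$ satisfy
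\begin{equation*}
\liminf_{n\to+\infty}\|x_n\|=0\quad\textrm{and}\quad\limsup_{n\to+\infty}\|x_n\|=+\infty\qquad\forall x_0\neq0.
\end{equation*}
We derive this theorem from one two-sided inequality. Our residual set is given by a formula in which no matrix appears, so the same set serves for all such systems of $K$ matrices, in all dimensions.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

In the description of chaos due to Li and Yorke \cite{LY}, two orbits keep approaching each other and keep separating again. The iterates of one matrix cannot behave in this way, but switching among several matrices can produce such orbits. Dai, Huang, Huang and Xiao \cite{DHHX} found a condition under which a topologically typical switching law does so. The purpose of this note is to give a simpler proof of their theorem.

\subsection{Basic concept}\label{sec1.1}

Fix $K\ge2$, put $\bK=\{1,\dotsc,K\}$, and let $S_1,\dotsc,S_K$ be nonsingular real $d\times d$ matrices, $d\ge1$. We consider the linear inclusion system
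\begin{equation}\label{eq1.1}
x_n\in\{S_1,\dotsc,S_K\}x_{n-1},\quad x_0\in\mathbb{R}^d,\ n\ge1;
\end{equation}
see \cite{Lib} for its role in control theory. A \textit{switching law} is a map $\sigma\colon\mathbb{N}=\{1,2,\dotsc\}\to\bK$. It selects the orbit
\begin{equation*}
x_n(x_0,\sigma)=S_{\sigma(n)}\dotsm S_{\sigma(1)}x_0.
\end{equation*}
With the product topology, the switching laws form a compact metrizable space $\Sig$. A subset of $\Sig$ containing a dense $G_\delta$-set is called \textit{residual}.

\begin{defn}[\cite{DHHX}]\label{def1.1}
We call $\sigma\in\Sig$ \textit{chaotic} for System \eqref{eq1.1} when every $x_0\neq0$ satisfies
\begin{equation*}
\liminf_{n\to+\infty}\|x_n(x_0,\sigma)\|=0\quad\textrm{and}\quad\limsup_{n\to+\infty}\|x_n(x_0,\sigma)\|=+\infty.
\end{equation*}
The system itself is \textit{chaotic} when the set of such laws is residual.
\end{defn}

A \textit{word} is a nonempty finite string $w=(k_1,\dotsc,k_r)$ over $\bK$. We write $|w|=r$ and $S(w)=S_{k_r}\dotsm S_{k_1}$. Concatenation is denoted by $wv$, and $v^r$ stands for $r$ consecutive copies of $v$. The cylinder $[w]$ is the set of laws beginning with $w$; the cylinders form a base of open sets of $\Sig$. Finally, $\|A\|$ and $\|A\|_{\co}$ are the largest and the smallest value of $\|Ax\|$ on the Euclidean unit sphere, so that
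\begin{equation}\label{eq1.2}
\|A\|_{\co}\|x\|\le\|Ax\|\le\|A\|\,\|x\|\quad\forall x\in\mathbb{R}^d.
\end{equation}

\subsection{Main statement}\label{sec1.2}

The first assertion below is \cite[Theorem~1.2]{DHHX}. The second is a by-product of our proof.

\begin{theorem}\label{thm1.2}
Let $S_1,\dotsc,S_K$ be nonsingular, and suppose that some words $\bi$ and $\bj$ satisfy
\begin{equation}\label{eq1.3}
\|S(\bi)\|<1<\|S(\bj)\|_{\co}.
\end{equation}
Then System \eqref{eq1.1} is chaotic. Moreover, there is a dense $G_\delta$-set $\cL\subset\Sig$, depending only on $K$, whose members are chaotic for every such system.
\end{theorem}

The proof in \cite[Section~3]{DHHX} starts from a set of laws defined by the asymptotics of the norms and co-norms of the matrix products. One lemma shows that this set is dense. It alternates runs of $\bi$ and $\bj$, whose lengths are chosen inductively so that the accumulated product meets an infinite list of inequalities. A second lemma expands the asymptotic conditions into countable unions and intersections to obtain the $G_\delta$ property. The later version \cite{DHHX2} follows the same alternating scheme.

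We keep the underlying idea of \cite{DHHX}, that a long run of one word overrides the past. What simplifies the argument is to prescribe the length of the run in advance: \textit{one copy of the word for each letter that precedes the run}. The residual set can then be written down directly, no run length has to be fitted to a matrix product, and contraction and expansion become the two sides of one inequality.

This device is modeled on the classical proof that the Liouville numbers are residual \cite[Chapter~2]{Oxt}. Prefixes that end in a long repetition are also the basis of the Diophantine exponent of Adamczewski and Bugeaud \cite{AB}. Category arguments are themselves standard in the study of matrix products. For instance, Tian \cite{Tian} and Carvalho and Varandas \cite{CV} give conditions under which Lyapunov exponents fail to exist on a residual set, and Kozyakin \cite{Koz} applies Baire's theorem to questions of boundedness.

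\subsection{Outline}

Section~\ref{sec2} defines $\cL$ and involves no matrices. Section~\ref{sec3} proves that its members are chaotic and involves no topology. Lemma~\ref{lem2.2} and the argument around \eqref{eq3.1} make up the whole proof of Theorem~\ref{thm1.2}.

\section{Liouville switching laws}\label{sec2}

\begin{defn}\label{def2.1}
A switching law is \textit{Liouville} if, for every word $v$, it begins with $wv^{|w|}$ for some word $w$. Thus the set of Liouville laws is
\begin{equation}\label{eq2.1}
\cL=\bigcap_{v}\,\bigcup_{w}\,\bigl[wv^{|w|}\bigr].
\end{equation}
\end{defn}

We use Baire's theorem: in a compact metrizable space, a countable intersection of dense open sets is dense.

\begin{lem}\label{lem2.2}
$\cL$ is a dense $G_\delta$ subset of $\Sig$.
\end{lem}

\begin{proof}
For each $v$, the union in \eqref{eq2.1} is open. It is dense, since it meets any cylinder $[w]$ in at least $[wv^{|w|}]$. There are countably many words $v$, so Baire's theorem applies.
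\end{proof}

\begin{remark}\label{rem2.3}
Even Baire's theorem can be avoided. List all words as $v_1,v_2,\dotsc$, take any word $w_1$, and put $w_{k+1}=w_kv_k^{|w_k|}$. The law that begins with every $w_k$ is an explicit member of $\cL\cap[w_1]$.
\end{remark}

\section{Chaotic dynamical behaviors}\label{sec3}

\begin{proof}[Proof of Theorem~\ref{thm1.2}]
By Lemma~\ref{lem2.2}, it suffices to show that each $\sigma\in\cL$ is chaotic. By linearity we may take $\|x_0\|=1$. Put $c=\min_{\ell\in\bK}\|S_\ell\|_{\co}$ and $C=\max_{\ell\in\bK}\|S_\ell\|$. Nonsingularity gives $c>0$.

Let $u$ be a word and $k\ge1$. By Definition~\ref{def2.1} with $v=u^k$, the law $\sigma$ begins with $wu^{kr}$ for some word $w$ of length $r=r_k\ge1$. At the time $n_k=r(1+k|u|)>k$ the state is $S(u)^{kr}S(w)x_0$. Since $S(w)$ has $r$ factors, \eqref{eq1.2} gives
\begin{equation}\label{eq3.1}
\bigl(c\,\|S(u)\|_{\co}^k\bigr)^{r}\le\|x_{n_k}(x_0,\sigma)\|\le\bigl(C\,\|S(u)\|^k\bigr)^{r}.
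\end{equation}
Let $k\to+\infty$. For $u=\bi$ the base on the right tends to $0$, and for $u=\bj$ the base on the left tends to $+\infty$. As $r\ge1$, the middle term tends to $0$ in the first case and to $+\infty$ in the second. Hence $\sigma$ is chaotic.
\end{proof}

The same inequality shows that the oscillations are exponentially large.

\begin{cor}\label{cor3.1}
Under the hypotheses of Theorem~\ref{thm1.2}, all $\sigma\in\cL$ and $x_0\neq0$ satisfy
\begin{equation*}
\liminf_{n\to+\infty}\|x_n(x_0,\sigma)\|^{1/n}\le\|S(\bi)\|^{1/|\bi|}<1<\|S(\bj)\|_{\co}^{1/|\bj|}\le\limsup_{n\to+\infty}\|x_n(x_0,\sigma)\|^{1/n}.
\end{equation*}
\end{cor}

\begin{proof}
Rescaling $x_0$ changes neither limit, so let $\|x_0\|=1$. Taking $n_k$-th roots in \eqref{eq3.1} replaces the exponent $r$ by $1/(1+k|u|)$. As $k\to+\infty$, the two bounds then converge to $\|S(u)\|_{\co}^{1/|u|}$ and $\|S(u)\|^{1/|u|}$. Use the upper bound for $u=\bi$ and the lower bound for $u=\bj$.
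\end{proof}

We illustrate the second assertion of Theorem~\ref{thm1.2} with the family from \cite[Example~3.3]{DHHX}.

\begin{example}
For $0<|\alpha|<1<|\beta|$, let
\begin{equation*}
S_1=\alpha\begin{pmatrix}1&1\\0&1\end{pmatrix}\quad\textrm{and}\quad S_2=\beta\begin{pmatrix}1&0\\1&1\end{pmatrix}.
\end{equation*}
Here $\|S_1^m\|\le(1+m)|\alpha|^m$ and $\|S_2^m\|_{\co}=\|S_2^{-m}\|^{-1}\ge|\beta|^m/(1+m)$. So \eqref{eq1.3} holds for the two constant words of length $m$, once $m$ is large. Any single law from Remark~\ref{rem2.3} is therefore chaotic for all these pairs $(\alpha,\beta)$ at once.
\end{example}

\begin{remark}
Nonsingularity enters the proof only through $c>0$, and it cannot be dropped. Indeed, if $S_\ell x_0=0$ for some $x_0\neq0$, then no law beginning with $\ell$ is chaotic, so the chaotic laws are not dense.
\end{remark}

\section{Concluding remarks}

For nonsingular matrices with a contracting word and an expanding word, generic chaos follows from a combinatorial property of the switching law alone. A generic law repeats each word, at some moment, as many times as there have been steps so far. If the word is a high power of $\bi$ or of $\bj$, each repetition outweighs one earlier step, whatever that step was. This is the content of \eqref{eq3.1}, and it explains why a chaotic law for such a system can be specified without knowing the matrices.

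\end{document}
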